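# Spurious Burer–Monteiro Minima Attract Random Initializations up to the Barvinok–Pataki Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that random initialization does not protect the Burer–Monteiro method from spurious local minima, even when the semidefinite program (SDP) has a unique, strictly complementary solution of rank one. On an explicit Max-Cut instance with $n$ vertices, projected gradient descent converges to a spurious local minimum with probability $1-e^{-\Omega(n)}$, at every factor width up to a constant multiple of $n$. On an open set of costs, gradient flow fails with probability at least $1-e^{-\sqrt n}$ at every width up to $\sqrt{2n}-O(1)$. The generic guarantee at the Barvinok–Pataki rank is therefore sharp, up to an additive constant, for randomly initialized trajectories. Rank adaptation does not remove the obstruction. On another open set of costs with rank-one solutions, a staircase that follows the most negative slack direction is forced beyond width $\sqrt n-2$, whichever local descent method it uses between lifts.

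## 1 Introduction

Many large-scale SDP solvers replace the matrix variable by a thin factor. The standard test case is the unit-diagonal problem

$$
\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \operatorname{diag}(X)=\mathbf 1,\quad X\succeq0, \tag{1}
$$

which includes the Max-Cut relaxation. Its Burer–Monteiro (BM) factorization [2] at width $k$ is

$$
\min_{F\in\mathcal M_{n,k}} g_C(F):=\langle C,FF^\top\rangle,\qquad
\mathcal M_{n,k}:=\{F\in\mathbb R^{n\times k}:\text{all rows have unit norm}\}. \tag{2}
$$

The general theory of (2) is governed by the Barvinok–Pataki bound [3, 4]. Write $\tau(k)=k(k+1)/2$. If $\tau(k)>n$, then for almost every cost all second-order stationary points (SOSPs) are optimal [5]. Random perturbation of the cost yields polynomial-time versions of this statement [6]. Li, Liu, Ge and Ye [1] extend the generic and smoothed optimality guarantees to products of cones. They also prove that the exact form of their rank-adaptive augmented Lagrangian method (ALM), CARDAL, generically stops growing at this scale.

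Practical widths are much smaller than $\sqrt{2n}$. CARDAL, for example, starts from a logarithmic width and appends columns along negative slack directions, as in the staircase of [7]. Existing explanations for success at small width give approximate or conditional conclusions. Every SOSP has relative error $O(1/k)$ [8]. A rank-one solution is the only SOSP once $k$ exceeds the condition number of the optimal slack [9]; see [10] for refinements. Near a regular solution, the factored ALM subproblems can be solved at the solution rank [11].

There are two main negative results. Waldspurger and Waters [12] show that if $\tau(k)+k\le n$, a set of costs of positive measure has both a rank-one solution and a spurious SOSP. O'Carroll, Srinivas and Vijayaraghavan [13] construct nongeneric costs with spurious local minima at widths up to $n/2$. Both results establish that a bad point exists, and neither shows that an algorithm is likely to reach it. They leave open the possibility that spurious minima always have small basins, or that a few spectral lifts always escape them. This leads to the question studied here:

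> *If the SDP has a unique rank-one solution, do random initialization and rank adaptation allow local descent to succeed below the Barvinok–Pataki scale?*

**Contributions.** We answer this question negatively in three settings.

- *An explicit instance, up to linear width.* On a complete bipartite graph with an added weighted matching, gradient descent with a constant step fails with probability $1-e^{-\Omega(n)}$ at every width up to $\Omega(n)$ (Theorem 1). The error bound of [8] and the condition-number bound of [9] are thus tight up to constants for random starts.

- *The generic threshold, up to an additive constant.* One open set of costs with rank-one solutions defeats randomly initialized gradient flow at every width up to $\sqrt{2n}-O(1)$ (Theorem 2). The failure carries over to the fixed-rank ALM with a large penalty (Corollary 1).

- *A lower bound on adaptive rank growth.* A staircase with exact eigenvectors and exact line search can be forced beyond width $\sqrt n-2$ (Theorem 3). After the first stage, the result allows any monotone solver with short steps.

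The antipodal configurations we use, and the mechanism that makes them locally minimal, come from [13]. Our starting observation is that when there are many more antipodal pairs than columns, a typical such configuration is stable. The main work is to prove that the dynamics reach one, and to make this behavior persist under perturbation of the cost.

**Organization.** Section 2 introduces the methods and the basic instance. Section 3 treats fixed widths, Section 4 treats rank growth, and Section 5 concludes. Longer proofs are in Appendix A.

## 2 BM Geometry and a Paired Max-Cut Instance

### 2.1 Stationarity and local methods

We write $|\cdot|$ for the Euclidean and Frobenius norms. The slack at $F\in\mathcal M_{n,k}$ is

$$
S_C(F):=C-\operatorname{Diag}\bigl(\operatorname{diag}(CFF^\top)\bigr).
$$

The Riemannian gradient is $2S_C(F)F$, and the Hessian form on a tangent vector $V$ is $2\langle V,S_C(F)V\rangle$. A critical point is an SOSP if this form is nonnegative. It is *nondegenerate* if the kernel of the Hessian is the tangent space of the orbit $\{FQ:Q\in O(k)\}$.

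Let $\mathsf R$ normalize the rows of a matrix. We consider projected gradient descent and its limit as $h\to0$, the gradient flow:

$$
F_{t+1}=\mathsf R(F_t-2hCF_t),\qquad\qquad \dot F=-2S_C(F)F. \tag{3}
$$

A *random start* has independent rows, uniform on the unit sphere. We use two standard facts.

- **(F1)** An SOSP of rank less than $k$ solves (1) [5, Proposition 3.1].
- **(F2)** The gradient flow of an analytic function on a compact analytic Riemannian manifold converges to a critical point [14]. For almost every initial point, the limit is an SOSP. This follows from the center-stable manifold argument of [15], applied to the time-one map.

Together with [5], (F2) shows that for $\tau(k)>n$ and almost every $C$, the flow succeeds with probability one.

### 2.2 The paired graph

Take the complete bipartite graph with $2N$ vertices on each side and unit weights. Inside each side, add a perfect matching with edge weight $N/(1+\gamma)$, where $\gamma\ge0$. Index the matching edges on the two sides by $I_1$ and $I_2$, so $|I_1|=|I_2|=N$.

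Negate the rows of $F$ on the second side, which preserves the law of a random start. If $v_i,v_i'$ are the rows joined by matching edge $i$, set

$$
a_i=\frac{v_i+v_i'}2,\qquad u_i=\frac{v_i-v_i'}2,\qquad
\bar a_s=\frac1N\sum_{i\in I_s}a_i,\qquad \bar a=\frac{\bar a_1+\bar a_2}2 .
$$

The unit-norm constraints become $a_i\perp u_i$ and $|a_i|^2+|u_i|^2=1$. The relaxed cut value is $2N^2+\frac{N}{1+\gamma}(2N-E_\gamma)$, where

$$
E_\gamma(F):=\sum_i|a_i|^2-2N(1+\gamma)\langle\bar a_1,\bar a_2\rangle . \tag{4}
$$

We take this quadratic form as $g_C$. Note that

$$
E_0=\sum_i|a_i-\bar a|^2+\tfrac N2|\bar a_1-\bar a_2|^2 . \tag{5}
$$

When all $u_i\ne0$, put $\hat u_i=u_i/|u_i|$, $\ \Sigma_s=N^{-1}\sum_{i\in I_s}\hat u_i\hat u_i^\top$, and $\Sigma=(\Sigma_1+\Sigma_2)/2$.

**Lemma 1 (Global and local minimizers).**

(a) For $\gamma>0$, the unique SDP solution is $\mathbf 1\mathbf 1^\top$, with value $-2N\gamma$. It is strictly complementary, and the nonzero spectrum of its slack has condition number $2+2/\gamma$.

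(b) If $\Sigma\succeq\sigma I$ with $\sigma\ge0$, then $E_\gamma\ge(\sigma-\gamma)\sum_i|a_i|^2$. In particular, a point with all $a_i=0$ and $\Sigma\succ\gamma I$ is a local minimizer with value $0$.

*Proof.* (a) We have $E_\gamma+\frac\gamma2|F|^2=(1+\gamma)E_0+\gamma\sum_i|u_i|^2$. By (5), the matrix of this form has kernel $\mathbb R\mathbf 1$ and nonzero eigenvalues $\gamma/2$, $(1+\gamma)/2$ and $1+\gamma$. It is therefore a strictly complementary optimal slack.

(b) Since $a_i\perp\hat u_i$, every unit vector $w$ satisfies

$$
\Bigl(\sum_i\langle a_i,w\rangle\Bigr)^2=\Bigl(\sum_i\langle a_i,(I-\hat u_i\hat u_i^\top)w\rangle\Bigr)^2\le 2N(1-\sigma)\sum_i|a_i|^2 .
$$

Hence $2N\langle\bar a_1,\bar a_2\rangle\le2N|\bar a|^2\le(1-\sigma)\sum_i|a_i|^2$. Substitute this in (4). ∎

Thus moving from $a=0$ toward the solution requires a direction nearly orthogonal to all the $u_i$. No such direction exists when they are well spread in $\mathbb R^k$.

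## 3 Failure at a Fixed Width

### 3.1 Explicit costs and linear widths

**Theorem 1 (Failure from a random start).** There are absolute constants $c_0\in(0,1/64]$ and $c_1>0$ with the following property. Let $2\le k\le c_0N$ and $0\le\gamma\le1/(32k)$. Apply to $E_\gamma$ either the flow in (3) or the iteration with any fixed $h\in(0,1/2]$, from a random start. With probability at least $1-c_1e^{-c_0N}$, the factor converges to a point with

$$
a_i=0\ \text{ for all } i,\qquad \Sigma\succeq \frac{1}{16k}I .
$$

If $\gamma>0$, this point is a spurious local minimizer. Its relaxed cut value is a fraction $1-\gamma/(2+2\gamma)$ of the optimum.

The matching weight $N-1$ corresponds to $\gamma=1/(N-1)$. This single graph with integer weights therefore fails at all widths up to $c_0N$, and finding its solution takes exponentially many restarts. The permitted steps include $1/(2+\gamma)$, the reciprocal of the Lipschitz constant of the Euclidean gradient.

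The choice $\gamma=1/(32K)$, with $K\le c_0N$, gives relative error at least $1/(66K)$ at every width $2\le k\le K$. This matches the order of the bound in [8]. The slack has condition number $64K+2$, so by [9] the same graph has no spurious SOSP above that width.

The proof follows a competition between two effects. The mean $\bar a$ decays at rate about $1/k$, because it cannot be orthogonal to all the $\hat u_i$. Meanwhile it turns them toward its orthogonal complement at rate about $|\bar a|^2$. A random start has $|\bar a|^2\approx1/N$, so for $N\gg k$ the mean disappears first.

### 3.2 Open sets of costs

The minimizers in Theorem 1 form a flat manifold. After a perturbation of the cost, the flow drifts along this manifold and may reach a place where the $u_i$ no longer span. We control the drift with an auxiliary SDP whose solutions have high rank.

Fix $2\le K\le c_0N$ and $p\ge2N$. Add $p-2N$ unpaired rows $z_j$ to the paired graph, so that $n=p+2N$. Let $LF\in\mathbb R^{p\times k}$ have rows $u_1,\dots,u_{2N}$, followed by the rows $z_j-\bar a$. For $D\in\mathbb S^p$, define the cost $C_\varepsilon$ by

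$$
g_{C_\varepsilon}(F)=E_0(F)+\varepsilon\,g_D(LF). \tag{6}
$$

Let $\Omega_k\subset\mathcal M_{p,k}$ be the set of factors whose first $2N$ rows span $\mathbb R^k$. For $U\in\mathcal M_{p,k}$, let $\iota(U)\in\mathcal M_{n,k}$ be the factor with all $a_i=0$ and $L\iota(U)=U$.

**Definition 1 (Admissible auxiliary cost).** A matrix $D\succ0$ is *admissible* if

1. every solution of (1) with cost $D$ has rank at least $K$, and
2. for $2\le k\le K$, every rank-$k$ critical point of $g_D$ on $\mathcal M_{p,k}$ is nondegenerate and lies in $\Omega_k$.

Condition 2 holds for almost every $D$. Indeed, $U\mapsto UU^\top$ immerses the full-rank factors modulo $O(k)$ into $\mathbb S^p$. Critical pairs $(U,D)$ form the normal bundle of this immersion, which has the same dimension as $\mathbb S^p$. Costs with a degenerate critical point are the critical values of the projection $(U,D)\mapsto D$, so they form a null set by Sard's theorem. The part of the bundle over the complement of $\Omega_k$ is null, and so is its image.

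**Proposition 1 (Concealing a rank-one solution).** Let $D$ be admissible. There are a constant $A$ and compact sets $\mathcal V_k\subset\mathcal M_{n,k}$, on which $u_1,\dots,u_{2N}$ span $\mathbb R^k$, with the following property. For every sufficiently small $\varepsilon>0$ and every $C$ in some neighborhood of $C_\varepsilon$:

(a) $\mathbf 1\mathbf 1^\top$ is the unique solution of (1) and is strictly complementary.

(b) For each $2\le k\le K$, with probability at least $1-2c_1e^{-c_0N}$, the flow from a random start converges to an SOSP $F\in\mathcal V_k$ with $g_C(F)\le A\varepsilon$.

Only $O(K)$ rows need a partner, whereas an auxiliary solution of rank $K$ uses $\tau(K)$ rows. Concealing the rank-one solution therefore changes the order of the SDP only by a lower-order term.

**Theorem 2 (Sharpness of the Barvinok–Pataki scale).** There is an absolute constant $c_2$ such that, for every sufficiently large $n$, some nonempty open set $\mathcal O_n\subset\mathbb S^n$ has the following properties. Every $C\in\mathcal O_n$ has a unique, strictly complementary solution of rank one. For every $C\in\mathcal O_n$ and every width

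$$
2\le k\le\sqrt{2n}-c_2,
$$

the flow from a random start converges to a nonoptimal SOSP of rank $k$ with probability at least $1-e^{-\sqrt n}$. For almost every $C\in\mathcal O_n$, this SOSP is a nondegenerate local minimizer.

*Proof.* Let $K$ be the largest integer with $\tau(K)+2\lceil K/c_0\rceil\le n$. Then $K\ge\sqrt{2n}-c_2$ for an absolute $c_2$. Set $N=\lceil K/c_0\rceil$ and $p=n-2N$. For large $n$ we have $p\ge\tau(K)\ge2N$.

We use a classical extreme correlation matrix [19]. Let $B\in\mathbb R^{p\times K}$ have the rows $e_i$, the rows $(e_i+e_j)/\sqrt2$ for $i<j$, and further copies of $e_1$. Let $D_0$ be the orthogonal projector onto $\ker B^\top$. A solution for $D_0$ has value zero, so it has the form $BYB^\top$. The unit diagonal forces $Y=I$.

By compactness, all solutions for costs near $D_0$ are near $BB^\top$ and have rank at least $K$. Some such cost is positive definite and satisfies condition 2, so it is admissible. Apply Proposition 1. Factors in $\mathcal V_k$ have rank $k\ge2$ and are not optimal, and $2c_1e^{-c_0N}\le2c_1e^{-K}\le e^{-\sqrt n}$ for large $n$. The last assertion follows from the Sard argument above, applied to $C$. ∎

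At every width $k\ge\sqrt{2n}$, the flow succeeds with probability one for almost every cost in $\mathcal O_n$. A bounded number of columns thus separates overwhelmingly likely failure from almost sure success.

### 3.3 The fixed-rank ALM

Put $c(F)=\operatorname{diag}(FF^\top)-\mathbf 1$ and

$$
\Phi_{\rho,y}(F)=g_C(F)-\langle y,c(F)\rangle+\tfrac\rho2|c(F)|^2 .
$$

Consider the outer iteration of [1, Algorithm 2] with $y_0=0$. Solve each subproblem by Euclidean gradient flow from the previous factor, and update $y\leftarrow y-\rho c(F)$. Allow any nondecreasing penalty sequence whose consecutive ratios are at most a fixed constant.

**Corollary 1 (Large penalties).** For almost every $C\in\mathcal O_n$, the following holds for each initial factor in the failure event of Theorem 2. If the initial penalty is sufficiently large, all subproblem outputs lie in one compact set of rank-$k$ matrices. In particular, no accumulation point solves (1).

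## 4 Forced Rank Growth

At the spurious points of Theorem 1, the only negative slack direction is $\mathbf 1$, so a spectral lift reveals the solution. To defeat rank adaptation, other directions must be more negative at every stage. We use the feasible counterpart of the one-column lift in [1, Lemma 1].

**Definition 2 (Local staircase).** A *$\Delta$-local staircase* first runs the flow from a random start at a width $k_0\ge2$. At an SOSP $F$ it stops if $S_C(F)\succeq0$. Otherwise it performs the following steps.

1. Choose a unit eigenvector $x$ for the smallest eigenvalue of $S_C(F)$.
2. Move to a minimizer of $g_C$ on the curve $\mathsf R[\,F\ \ tx\,]$, $0\le t\le1$.
3. Follow any feasible sequence that converges to an SOSP at the new width, has nonincreasing cost, and moves no row by more than $\Delta$ in one step.

Step 3 places no restriction on search directions. It covers monotone quasi-Newton, trust-region and negative-curvature steps of bounded length, as well as every continuous descent path ending at an SOSP.

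**Theorem 3 (Rank growth for a rank-one solution).** For every sufficiently large $n=4N$, there are $\Delta>0$ and a nonempty open set of costs with the following property. Each cost has a unique, strictly complementary solution of rank one. For each $k_0\ge2$, with probability at least $1-2c_1e^{-c_0N}$, every $\Delta$-local staircase reaches a width greater than $\sqrt n-2$.

The generic upper bound on the terminal width is about $\sqrt{2n}$; see [1, Corollary 1]. Theorem 3 attains it within a factor $\sqrt2+o(1)$, although one column represents the solution.

The proof pairs every row in (6) and uses the following auxiliary cost. Write $\varphi_k:=\min_{\mathcal M_{p,k}}g_D$.

**Lemma 2 (An auxiliary cost that uses every column).** Let $K\ge3$ and $\tau(K)\le p$. There is a nonempty open set of costs $D\succ0$ whose solutions all have rank at least $K$, and for which the following holds. If $2\le k<K$ and $U\in\mathcal M_{p,k}$ is an SOSP of $g_D$, then

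(a) $\lambda_{\min}(S_D(U))<-g_D(U)/p$;

(b) $\min_{0\le t\le1/2}g_D(\mathsf R[\,U\ \ tw\,])<\varphi_k$ for every unit eigenvector $w$ of this smallest eigenvalue.

Part (a) makes the spectral test prefer an auxiliary direction to $\mathbf 1$. Part (b) places the lifted value below that of every auxiliary factor of the old width. Descent then cannot free the column needed to reach the true solution.

## 5 Conclusion

Spurious BM minima can attract all but an exponentially small fraction of initial factors. For explicit Max-Cut instances this happens up to linear width. For open sets of costs it happens up to an additive constant below the Barvinok–Pataki rank, and a spectral staircase can be driven to the same scale. Uniqueness, strict complementarity and a rank-one solution therefore do not suffice to justify small widths for these methods.

**Limitations.** Theorems 2 and 3 use compactness arguments. They do not quantify the size of the open sets or the step bound $\Delta$, and their costs may have entries of both signs. Theorem 3 adds one column at a time and leaves a factor $\sqrt2$. Corollary 1 concerns large penalties and gradient-flow subproblem solves, so it makes no claim about CARDAL with its default parameters. We also do not determine whether a nongeneric cost can force a staircase to linear width.

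## A Additional Proofs

### A.1 Dynamics on the paired graph

In this subsection, $\lesssim$ and $O(\cdot)$ hide absolute constants. They do not depend on $N,k,\gamma,h$, or on the parameters $\theta,\eta,B$ introduced below.

For $i\in I_s$, both rows of pair $i$ have Euclidean gradient $a_i-\xi$, where $\xi=(1+\gamma)\bar a_{3-s}$. Drop the index and put $x=a/|u|$, so that $a=x/\sqrt{1+|x|^2}$. Define

$$
R=\sqrt{1-h(2-h)|a|^2}\in[\tfrac12,1],\qquad \Psi(x)=\frac{1-h}{h}\,(R^{-1}-1)\,a .
$$

We have $\Psi=\chi(|a|^2)a$ with $\chi(0)=0$ and $|\chi'|\le8$. Hence

$$
|\Psi(x)|\lesssim\min(1,|x|^3),\qquad \|D\Psi(x)\|\lesssim\frac{\min(1,|x|^2)}{1+|x|}. \tag{7}
$$

**Lemma 3 (One step for one pair).** If $u\neq0$ and $|\xi|$ is below an absolute constant, then $u^+\ne0$ and

$$
a^+=(1-h)a+h(I-\hat u\hat u^\top)\xi+h\Psi(x)+he,\qquad |e|\lesssim|\xi|(|a|^2+|\xi|^2), \tag{8}
$$

$$
|x^+-(1-h)x|\lesssim h|\xi|(1+|x|), \tag{9}
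$$

$$
|\hat u^+-\hat u|\lesssim h\,|\langle\xi,\hat u\rangle|\,(|a|+|\xi|). \tag{10}
$$

*Proof.* Before normalization the new rows are $d\pm u$, where $d=(1-h)a+h\xi$. Their squared norms are

$$
R^2+2h(1-h)\langle a,\xi\rangle+h^2|\xi|^2\pm2h\langle\xi,u\rangle .
$$

Write $|d\pm u|^{-1}=\nu_0\pm\nu_1$. Taylor expansion gives

$$
\nu_0=R^{-1}+O\bigl(h|\xi|(|a|+|\xi|)\bigr),\qquad
\nu_1=-h\langle\xi,u\rangle\bigl(1+O(|a|^2+|\xi|^2)\bigr).
$$

Now $a^+=\nu_0d+\nu_1u$ and $uu^\top=(1-|a|^2)\hat u\hat u^\top$, which proves (8). Also

$$
u^+=\nu_0u+\nu_1d=\nu_0|u|\bigl(\hat u+O(h|\langle\xi,\hat u\rangle|)\,d\bigr).
$$

This proves (10) and gives $|u^+|=\nu_0|u|(1+O(h|\xi|))$. Divide $a^+$ by this quantity and use $1/|u|\le1+|x|$ to obtain (9). ∎

**Proof of Theorem 1.** We first treat the discrete iteration. Put

$$
\ell_i=|x_{i,0}|,\qquad \mu_t=|\bar a_{1,t}|+|\bar a_{2,t}|,\qquad \lambda=\frac1{64k},\qquad r=\frac{\theta}{\sqrt k}.
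$$

The absolute constants $\theta$, $\eta$, $B\ge3$ and $c_0$ will be chosen in that order. Let $\hat U_{s,t}$ have the rows $\hat u_{i,t}$ with $i\in I_s$ and $\ell_i\le1$.

*Step 1: conditions on the initial point.* Assume that

- **(E1)** $N^{-1}\sum_{\ell_i\le B}\ell_i^{1/2}\le4$;
- **(E2)** $N^{-1}\sum_{\ell_i>B}\log\ell_i\le\eta/\sqrt k$;
- **(E3)** $Z:=\mu_0+h\sum_{t\ge0}\sum_{s=1}^2\bigl|N^{-1}\sum_{i\in I_s,\ \ell_i\le B}\Psi((1-h)^tx_{i,0})\bigr|\le\eta/\sqrt k$;
- **(E4)** all $k$ singular values of each $\hat U_{s,0}$ lie in $[\frac12\sqrt{N/k},\sqrt{N/k}]$.

Define $W_t=\mu_t+\lambda h\sum_{j<t}\mu_j$ and $M_t=\max_{j\le t}W_j$. We prove by induction that

$$
M_t\le r,\qquad \|\hat U_{s,t}-\hat U_{s,0}\|_{\rm op}\le\tfrac14\sqrt{N/k}. \tag{11}
$$

This holds at $t=0$ if $\eta\le\theta$. Suppose it holds for $t\le T$. Then $\Sigma_{s,t}\succeq I/(16k)$, so $(1+\gamma)\|I-\Sigma_{s,t}\|_{\rm op}\le1-2\lambda$. Averaging (8) over each side gives

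$$
\mu_{t+1}\le(1-2\lambda h)\mu_t+h\sum_{s=1}^2\Bigl|\frac1N\sum_{i\in I_s}\bigl(\Psi(x_{i,t})+e_{i,t}\bigr)\Bigr|. \tag{12}
$$

*Step 2: comparison with uncoupled pairs.* Put

$$
\tilde\mu_t=h\sum_{j<t}(1-h/2)^{t-1-j}\mu_j,\qquad \omega_{i,t}=\min(1,\ell_i^2e^{-ht}).
$$

Then $\tilde\mu_t\le2r$ and $\sum_{t\le T}\tilde\mu_t\le2\sum_{t\le T}\mu_t$. For small $\theta$, (9) gives $|x_{i,t+1}|\le(1-h/2)|x_{i,t}|+O(h\mu_t)$. Consequently

$$
|x_{i,t}|\le\ell_ie^{-ht/2}+O(\tilde\mu_t),\qquad |e_{i,t}|\lesssim\mu_t(\omega_{i,t}+r^2). \tag{13}
$$

Fix $i$ and $t\le T$, and set $z_j=(1-h)^{t-j}x_{i,j}$ for $0\le j\le t$. By (9),

$$
|z_{j+1}-z_j|\lesssim h\mu_j\bigl((1-h)^{t-j}+|z_j|\bigr).
$$

For small $\theta$, every $z$ on the segment from $z_j$ to $z_{j+1}$ therefore satisfies

$$
1+|z|\ge\tfrac12(1+|z_j|),\qquad |z|\lesssim\ell_ie^{-ht/2}+r(1-h)^{t-j}.
$$

By (7), $|\Psi(z_{j+1})-\Psi(z_j)|\lesssim h\mu_j\bigl(\omega_{i,t}+r^2(1-h)^{t-j}\bigr)$. Sum over $j$ and use $\omega_{i,t}\le\ell_i^{1/2}e^{-ht/4}$. This gives

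$$
|\Psi(x_{i,t})-\Psi((1-h)^tx_{i,0})|+|e_{i,t}|
\lesssim \ell_i^{1/2}(1+ht)e^{-ht/4}M_t+r^2(\mu_t+\tilde\mu_t). \tag{14}
$$

We use (14) when $\ell_i\le B$. When $\ell_i>B$, we use instead the direct consequences of (7) and (13),

$$
|\Psi(x_{i,t})|+|e_{i,t}|\lesssim\omega_{i,t}+r^2(\mu_t+\tilde\mu_t),\qquad h\sum_{t\ge0}\omega_{i,t}\lesssim\log\ell_i. \tag{15}
$$

*Step 3: closing the induction.* Sum (12) over $t\le T$, and apply (14), (15) and (E1)–(E3). For an absolute constant $A\ge1$,

$$
W_{T+1}\le\frac{A\eta}{\sqrt k}+Ah\sum_{t\le T}(1+ht)e^{-ht/4}M_t+(Ar^2-\lambda)\,h\sum_{t\le T}\mu_t .
$$

The last term is nonpositive if $\theta^2\le1/(64A)$. The same inequality holds at all earlier times, and $h\sum_{t\ge0}(1+ht)e^{-ht/4}\lesssim1$. The discrete Gronwall inequality yields $M_{T+1}\lesssim\eta/\sqrt k$. This is at most $r$ when $\eta$ is a small enough multiple of $\theta$.

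For the rows of $\hat U_{s,t}$ we have $\ell_i\le1$. Thus (10), (13) and $\|\hat U_{s,t}\|_{\rm op}\lesssim\sqrt{N/k}$ give

$$
\sum_{t\le T}|\hat U_{s,t+1}-\hat U_{s,t}|
\lesssim\sqrt{\frac Nk}\;h\sum_{t\le T}\mu_t(e^{-ht/2}+r)
\lesssim\sqrt{\frac Nk}\Bigl(r+\frac{r^2}{\lambda}\Bigr)\lesssim\theta\sqrt{\frac Nk}.
$$

For small $\theta$ this proves (11) at time $T+1$.

It follows that $\sum_t\mu_t<\infty$. By (13), every $a_{i,t}$ tends to zero, and by (10), every $\hat u_{i,t}$ converges. The limit has $\Sigma\succeq I/(16k)$. Lemma 1 and the formula for the cut value give the remaining assertions about the limit.

*Step 4: probability of (E1)–(E4).* Put $\alpha=(k-1)/2$. Initially $|u_i|^2$ has the $\mathrm{Beta}(\alpha,\alpha)$ law, so

$$
\mathbb E\,\ell_i^{\,q}=\frac{\Gamma(\alpha+q/2)\,\Gamma(\alpha-q/2)}{\Gamma(\alpha)^2}\qquad(0\le q<2\alpha).
$$

For $q=1/2$ this is nonincreasing in $\alpha$, by concavity of the digamma function, and equals $\sqrt2$ at $\alpha=1/2$. Hoeffding's inequality shows that (E1) fails with probability $e^{-\Omega(N/B)}$.

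For $q=3\alpha/2$, Stirling's formula bounds the moment by $A_1^\alpha$, with $A_1$ absolute. If $B\ge A_1^2$, then

$$
\mathbb E\exp\bigl(\alpha\log\ell_i\cdot\mathbf 1_{\ell_i>B}\bigr)\le1+(A_1/\sqrt B)^{1/2}.
$$

Since $\alpha/\sqrt k\ge1/3$, Markov's inequality shows that (E2) fails with probability at most $e^{-\eta N/4}$ once $B$ is large enough. Fix such a $B$.

Now condition on all the $\ell_i$. By rotational invariance, the directions $a_i/|a_i|$ are independent and uniform, and the same is true of the family $(\hat u_i)$.

Each term $\Psi((1-h)^tx_{i,0})$ in (E3) is a fixed multiple of $a_i/|a_i|$, with coefficient $O(\min(1,B^3e^{-3ht}))$. Hence the conditional mean of $Z$ and its Euclidean Lipschitz constant in these directions are both $O(\log B/\sqrt N)$. A $\Lambda$-Lipschitz function on a product of unit spheres in $\mathbb R^k$ exceeds its mean by $s$ with probability at most $e^{-\Omega(ks^2/\Lambda^2)}$ [21, Chapter 5]. For small $c_0$ the mean is at most $\eta/(2\sqrt k)$. Taking $s=\eta/(2\sqrt k)$ shows that (E3) fails with probability $e^{-\Omega(N)}$.

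Finally, $\mathbb P(\ell_i\le1)=1/2$. Except with exponentially small probability, each $\hat U_{s,0}$ has a number of rows $N'\in[0.45N,0.55N]$. The rows of $\sqrt k\,\hat U_{s,0}$ are independent, isotropic and subgaussian. Its singular values are therefore $\sqrt{N'}+O(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ [22, Theorem 4.6.1]. Taking $t=\sqrt{c_0N}$ with $c_0$ small gives (E4). A union bound completes the discrete case.

*Step 5: the flow.* Let $h_j\to0$. The initial points satisfying (E1)–(E4) for infinitely many $j$ have probability at least $1-c_1e^{-c_0N}$. The discrete trajectories converge to the flow on bounded time intervals. The bounds (11), (13) and the summed form of (10) are uniform in $h$, so they pass to the flow with sums replaced by integrals. They imply the same conclusion. ∎

### A.2 Slow motion and trapping

We use the following standard result from singular perturbation theory [16–18]. Let $f_0\ge0$ and $f_1$ be smooth functions on a Riemannian manifold. Let $\mathcal N$ be an embedded submanifold on which $f_0=0$ and $\ker\operatorname{Hess}f_0=T\mathcal N$. Put $f_\varepsilon=f_0+\varepsilon f_1$.

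**(F3)** The set $\mathcal B$ of points whose $f_0$-gradient trajectory converges to a point of $\mathcal N$ is open, and the limit map $\pi:\mathcal B\to\mathcal N$ is a $C^1$ submersion. Let $x\in\mathcal B$, and suppose the gradient trajectory $z$ of $f_1|_{\mathcal N}$ from $\pi(x)$ exists on $[0,T]$. Then the $f_\varepsilon$-gradient trajectory $x_\varepsilon$ from $x$ satisfies $x_\varepsilon(s/\varepsilon)\to z(s)$ as $\varepsilon\to0$, uniformly on compact subsets of $(0,T]$.

The next lemma turns this finite-time statement into permanent confinement.

**Lemma 4 (Trapping).** Let $O\subset\mathcal N$ be a compact set on which $f_1$ has the constant value $f_O$. Let $\mathcal V$ be a compact neighborhood of $O$ such that $\mathcal V\cap\{f_0=0\}\subset\mathcal N$ and $f_1>f_O$ on $\partial\mathcal V\cap\mathcal N$. There is $\kappa>0$ with the following properties.

(a) For all small $\varepsilon$, $f_\varepsilon>\varepsilon(f_O+\kappa)$ on $\partial\mathcal V$.

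(b) Suppose $x\in\mathcal B$, and the trajectory $z$ exists for all time and converges to a point of $O$. Then, for all small $\varepsilon$, $x_\varepsilon$ reaches an interior point of $\mathcal V$ where $f_\varepsilon<\varepsilon(f_O+\kappa)$.

*Proof.* Choose $\kappa$ with $f_1\ge f_O+2\kappa$ on the compact set $\partial\mathcal V\cap\{f_0=0\}$. Near this set $f_1>f_O+\kappa$. On the rest of $\partial\mathcal V$, $f_0$ is bounded away from zero. This proves (a).

For (b), choose $T$ such that on $[T,T+1]$ the trajectory $z$ is interior to $\mathcal V$ and $f_1(z)<f_O+\kappa/2$. By (F3), $f_\varepsilon(x_\varepsilon)=o(1)$ throughout $[T/\varepsilon,(T+1)/\varepsilon]$. The integral of $|\operatorname{grad}f_\varepsilon|^2$ over this interval is therefore $o(1)$. At some time in it, $|\operatorname{grad}f_\varepsilon|^2=o(\varepsilon)$, and hence $|\operatorname{grad}f_0|^2=o(\varepsilon)$.

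The Hessian assumption gives $f_0=O(|\operatorname{grad}f_0|^2)$ near compact subsets of $\mathcal N$. At that time, then, $f_\varepsilon\le\varepsilon(f_O+\kappa/2)+o(\varepsilon)$. ∎

**Proof of Proposition 1.** By (5) and $D\succ0$, the matrix $C_\varepsilon$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. For nearby $C$, the matrix $C-\operatorname{Diag}(C\mathbf 1)$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. This proves (a).

Fix $k$, and take $f_0=E_0$, $f_1=g_D\circ L$ and $\mathcal N=\iota(\Omega_k)$. Lemma 1(b) gives quadratic growth of $E_0$ away from $\mathcal N$, so (F3) applies. The $E_0$-flow leaves the unpaired rows fixed. By Theorem 1 with $\gamma=0$, a random start lies in $\mathcal B$ with probability at least $1-c_1e^{-c_0N}$.

The slow flow is the gradient flow of $g_D$ on $\mathcal M_{p,k}$, for the metric that gives weight two to the first $2N$ rows. The complement of $\Omega_k$ is parametrized by a hyperplane containing these rows, so it has codimension at least $2N-k+1\ge2$. Almost every trajectory therefore avoids it at all finite times.

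By (F2), almost every trajectory converges to an SOSP. By (F1) and admissibility, every SOSP has rank $k$, lies in $\Omega_k$, and is a nondegenerate local minimizer. The set of SOSPs is compact, so it consists of finitely many orbits. Since $\pi$ is a submersion, the exceptional slow trajectories correspond to a null subset of $\mathcal B$.

Around the image $O$ under $\iota$ of each orbit, choose a small compact neighborhood $\mathcal V$ on which the $u_i$ span $\mathbb R^k$. If $E_0=0$ at a point of $\mathcal V$, then all $a_i$ equal $\bar a$. This vector is orthogonal to every $u_i$, so it is zero. The hypotheses of Lemma 4 therefore hold. Let $\mathcal V_k$ be the union of these neighborhoods.

Consider the event that the $g_C$-flow reaches the interior of some $\mathcal V$ with cost below the corresponding level $\varepsilon(f_O+\kappa)$. By Lemma 4(b) and Fatou's lemma, its probability at $C=C_\varepsilon$ exceeds $1-2c_1e^{-c_0N}$ for all small $\varepsilon$. The event is open in the pair (initial point, cost), so its probability is lower semicontinuous in $C$. Both this probability bound and the strict inequality in Lemma 4(a) thus persist near $C_\varepsilon$.

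On this event, monotonicity of the cost confines the flow to $\mathcal V$. By (F2), its limit is almost surely an SOSP. Intersecting the cost neighborhoods over the finitely many widths proves (b). ∎

**Proof of Corollary 1.** For almost every $C$, the Riemannian flow on the failure event converges to a nondegenerate orbit $O$ of rank-$k$ local minimizers. Choose a small compact neighborhood $\mathcal V\subset\mathbb R^{n\times k}$ of $O$. We may assume that its matrices have rank $k$ and nonzero rows, and that $O$ contains all critical points of (2) in $\mathcal V$.

Apply Lemma 4 with $f_0=|c|^2/2$, $f_1=g_C$, $\mathcal N=\mathcal M_{n,k}$ and $\varepsilon=1/\rho_0$. For large $\rho_0$, the first subproblem ends in $\mathcal V$.

At a subproblem critical point $F\in\mathcal V$, the updated multiplier has entries $\langle(CF)_i,F_i\rangle/|F_i|^2$. Its norm is at most a constant $Y$ depending only on $C$ and $\mathcal V$. If the previous multiplier obeys the same bound, then $|c(F)|\le2Y/\rho$.

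By compactness, such points approach $O$ uniformly as $\rho_0\to\infty$. Since consecutive penalty ratios are bounded, the next subproblem starts at value $g_C(O)+o(1)$. On $\partial\mathcal V$, its objective exceeds $g_C(O)+\kappa$, uniformly over $|y|\le Y$ and large $\rho$, by the argument for Lemma 4(a). The next solve therefore stays in $\mathcal V$, and induction completes the proof. ∎

### A.3 The staircase

Throughout this subsection the dimensions are fixed, and hidden constants may depend on them.

**Proof of Lemma 2.** Name the rows of $U$ as $q_1,\dots,q_K$, then $z_{ij}$ for $i<j$, and then $z_l$ for any remaining rows. For small $\delta>0$ and $\beta=\sqrt{1+\delta^2}$, define $D$ by

$$
g_D(U)=\delta^{-2}\sum_{i<j}|r_{ij}|^2+\sum_l|z_l-q_1|^2,\qquad r_{ij}=\beta z_{ij}-q_i-\delta q_j .
$$

Value zero forces the $q_i$ to be orthonormal. The unique SDP solution is therefore $X_0=BB^\top$, of rank $K$, where $B$ has rows $e_i$, $(e_i+\delta e_j)/\beta$ and $e_1$.

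*Values at SOSPs.* On its unit sphere, each $z$-row enters the objective through a nonzero linear function. Since $k\ge2$, at an SOSP it minimizes that function. Thus $z_{ij}=(q_i+\delta q_j)/|q_i+\delta q_j|$ and $z_l=q_1$. In particular, $r_{ij}=O(\delta)$ and $z_{ij}=q_i+O(\delta)$. The rows $(q_i)$ form an SOSP of

$$
G_\delta(q)=\delta^{-2}\sum_{i<j}\Bigl(\beta-\sqrt{\beta^2+2\delta\langle q_i,q_j\rangle}\Bigr)^2 .
$$

As $\delta\to0$, this converges in $C^2$ to the frame potential

$$
G_0(q)=\sum_{i<j}\langle q_i,q_j\rangle^2=\tfrac12(|T|^2-K),\qquad T=\sum_iq_iq_i^\top .
$$

Every SOSP of $G_0$ has $T=(K/k)I$, by the argument of Benedetto and Fickus [20], which we recall. At a critical point each $q_i$ is an eigenvector of $T$. If $T$ is not scalar, then $\lambda_{\max}(T)>1$, so the top eigenspace contains more of the $q_i$ than its dimension. Take a relation $\sum_i b_iq_i=0$ among them and a unit bottom eigenvector $e$. The tangent direction $\dot q_i=b_ie$ has $\dot T=0$ and Hessian value $2(\lambda_{\min}(T)-\lambda_{\max}(T))\sum_ib_i^2<0$.

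By compactness, uniformly over SOSPs $U$ as $\delta\to0$,

$$
g_D(U)=\tfrac12(K^2/k-K)+o(1)=\varphi_k+o(1). \tag{16}
$$

The limiting value is positive because $k<K$.

*Part (a).* Write $S=S_D(U)$. Since $\langle S,X_0\rangle=-g_D(U)$ and $\operatorname{tr}X_0=p$, we have $\lambda_{\min}(S)\le-g_D(U)/p<0$. Equality would imply $SB=\lambda_{\min}(S)B$. Together with $SU=0$, this gives $B^\top U=0$. But $U=BQ+O(\delta)$, where $Q$ has rows $q_i$. We would obtain $p=|U|^2=O(\delta)$, which is false for small $\delta$.

*Part (b).* Let $w$ be a unit bottom eigenvector of $S$, and put $d_{ij}=|w_{ij}-w_i|/\delta$. The contribution of term $(i,j)$ to $w^\top Sw$ is

$$
\delta^{-2}(\beta w_{ij}-w_i-\delta w_j)^2-\delta^{-2}\bigl\langle r_{ij},\ \beta w_{ij}^2z_{ij}-w_i^2q_i-\delta w_j^2q_j\bigr\rangle
\ \ge\ \tfrac12d_{ij}^2-O(1+d_{ij}).
$$

The remaining terms contribute nonnegative amounts. Since $w^\top Sw<0$, all $d_{ij}$ are $O(1)$.

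The row $z_{ij}$ and its new entry thus differ by $O(\delta)$ from the row $q_i$ and its new entry. Along $U(t)=\mathsf R[\,U\ \ tw\,]$, each residual $r_{ij}(t)$ and its first three derivatives are consequently $O(\delta)$. Uniformly in $\delta$,

$$
g_D(U(t))=g_D(U)+\lambda_{\min}(S)\,t^2+O(t^3).
$$

By (a) and (16), the line search decreases the value by a positive amount independent of $\delta$. Equation (16) then proves (b) for small $\delta$.

Fix such a $\delta$. Limits of SOSPs are SOSPs, and limits of unit bottom eigenvectors are unit bottom eigenvectors. By compactness, the strict inequalities (a) and (b) and the lower bound on the solution rank persist near $D$. Since $D\succeq0$, every neighborhood of $D$ contains an open set of positive definite costs. ∎

**Proof of Theorem 3.** Take $p=2N$, so that every row is paired. Let $K$ be the largest integer with $\tau(K)\le p$. Then $K>\sqrt n-2$, and $K\le c_0N$ for large $n$. We may assume $k_0<K$.

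Choose an admissible $D$ in the open set of Lemma 2. By compactness, the inequality in Lemma 2(b) holds with a uniform margin $2\kappa>0$. Choose $\Delta>0$ with $9\Delta^2\varphi_k\le\kappa$ for all $2\le k<K$.

We claim that for small $\varepsilon$ and all $C$ with $|C-C_\varepsilon|<\varepsilon^2$, no $\Delta$-local staircase whose first stage ends as in Proposition 1(b) stops below width $K$. The theorem follows by intersecting this ball of costs with the neighborhood in Proposition 1.

Suppose the claim fails along a sequence $\varepsilon\to0$. Pass to a subsequence on which the initial and terminal widths are constant and all stage outputs and chosen eigenvectors converge. We prove by induction that the output at each visited width $k<K$ converges to $\iota(U)$ for some $U$ of rank $k$.

At the first stage, the output lies in $\mathcal V_{k_0}$ and has cost $O(\varepsilon)$. Its limit has $E_0=0$ and spanning rows $u_i$, so it has the required form. Now suppose the output $F$ at width $k$ converges to $\iota(U)$, with $U$ of rank $k$, and that the run continues.

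*Step 1: the slack.* Let $a$ and $U_\varepsilon$ be the matrices with rows $a_i$ and $u_i$ at $F$. The direction

$$
\dot a_i=a_i,\qquad \dot u_i=-|a_i|^2u_i/|u_i|^2
$$

is tangent. Stationarity along it gives $2E_0(F)=O(\varepsilon|a|^2+\varepsilon^2|a|)$. By Lemma 1(b), $E_0(F)\ge\sigma|a|^2$ for a fixed $\sigma>0$. Hence $|a|=O(\varepsilon^2)$.

Put $y=\operatorname{diag}(DU_\varepsilon U_\varepsilon^\top)$. Both diagonal entries of $CFF^\top$ belonging to pair $i$ equal $\varepsilon y_i/2+O(\varepsilon^2)$. Write a vector in $\mathbb R^n$ as $(b+w,\,b-w)$ with $b,w\in\mathbb R^p$; its squared norm is $2(|b|^2+|w|^2)$. In these coordinates the slack form has matrix

$$
\begin{pmatrix}H-\varepsilon\operatorname{Diag}(y)&0\\0&\varepsilon\,(D-\operatorname{Diag}(y))\end{pmatrix}+O(\varepsilon^2), \tag{17}
$$

where $H\succeq0$ is the matrix of (5) and has kernel $\mathbb R\mathbf 1$.

Divide the second block of $S_C(F)F=0$ by $\varepsilon$. In the limit this gives $S_D(U)U=0$. Given a tangent vector $V$ at $U$, choose $V_\varepsilon\to V$ with rows orthogonal to those of $U_\varepsilon$. The direction $(V_\varepsilon,-V_\varepsilon)$ is within $O(\varepsilon^2)$ of the tangent space at $F$. Second-order stationarity and (17) then give $\langle V,S_D(U)V\rangle\ge0$. Thus $U$ is an SOSP of $g_D$.

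*Step 2: the lift.* The smallest eigenvalues of the two blocks in (17) are

$$
-\varepsilon\,g_D(U)/p+o(\varepsilon)\qquad\text{and}\qquad\varepsilon\,\lambda_{\min}(S_D(U))+o(\varepsilon).
$$

By Lemma 2(a), the second is smaller by a positive multiple of $\varepsilon$. The eigenvector equation therefore gives $b=O(\varepsilon)$ for the chosen eigenvector. It also shows that $\sqrt2\,w$ converges to a unit bottom eigenvector $w_0$ of $S_D(U)$.

Along the whole line-search curve, $a_i=O(\varepsilon)$ and $E_0=O(\varepsilon^2)$. Uniformly for $0\le t\le1$, the cost is

$$
\varepsilon\,g_D\bigl(\mathsf R[\,U\ \ tw_0/\sqrt2\,]\bigr)+o(\varepsilon).
$$

By Lemma 2(b), the lifted point has $|\bar a|=O(\varepsilon)$ and belongs to

$$
\mathcal L_\varepsilon:=\{F'\in\mathcal M_{n,k+1}:\ g_C(F')\le\varepsilon(\varphi_k-\kappa)\}.
$$

*Step 3: the barrier.* Consider any limit of points of $\mathcal L_\varepsilon$, and let $U'$ be its matrix of rows $u_i$. By (6), this limit has $E_0=0$ and $g_D(U')\le\varphi_k-\kappa$. Hence $a_i=\bar a$, $u_i\perp\bar a$ and $|u_i|^2=1-|\bar a|^2$ for every $i$.

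If $U'$ has rank $k+1$, then $\bar a=0$. Otherwise $g_D(U')\ge(1-|\bar a|^2)\varphi_k$, which forces $|\bar a|\ge3\Delta$. For small $\varepsilon$, the set $\mathcal L_\varepsilon$ therefore contains no point with $\Delta\le|\bar a|\le2\Delta$.

The descent sequence remains in $\mathcal L_\varepsilon$ and changes $\bar a$ by at most $\Delta$ per step. It thus remains in $\{|\bar a|<\Delta\}$. By the alternative just proved, the next stage output converges to $\iota(U')$ with $U'$ of rank $k+1$. This completes the induction.

For small $\varepsilon$, the terminal output consequently has rank at least two. The run stops there, so its slack is positive semidefinite and it solves (1). For costs in the neighborhood of Proposition 1, the unique solution has rank one. This contradiction proves the claim for those costs, which is all the theorem requires. ∎
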